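# Minimax Leakage of Counterfactual Generators with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The counterfactual block of an adversarial network for causal inference imputes potential outcomes so that a discriminator cannot tell which entry of a row is factual. We ask whether this can be achieved for the completed data set as a whole. The *leakage* of a generator is the mutual information, given covariates, between its completed table and the treatments and censoring times. We study its minimax value over all generators when the propensity score and censoring law are known and satisfy positivity. In regular parametric models, the local asymptotic minimax leakage is an explicit spectral functional, minimized over couplings of the potential outcomes. The best coupling is an optimal transport plan. If the arms have separate parameters, conditional independence is the worst. For $\beta$-Hölder conditional densities bounded above and away from zero, with $d$ covariates of likewise bounded density, the minimax leakage has order $n^{(d+1)/(2\beta+d+1)}$. With no covariates, no censoring and unrestricted outcome laws, pair matching is exactly minimax at every sample size.

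*Key words and phrases:* Counterfactual imputation; Local asymptotic minimaxity; Matching; Mutual information; Optimal transport; Time-to-event outcome.

## 1. Introduction

Causal inference is often treated as the problem of completing a table of potential outcomes. Yoon et al. (2018a) proposed an adversarial solution, in which a generator imputes the missing entry of each row and a discriminator guesses which entry was observed. Yoon et al. (2018b) applied this idea to general missing data. Huan, Song and Yuan (SS-2024-0188) used it twice in their method CGAN-ICMA-SO, once for a mediator and once for a censored survival time. In each layer, a counterfactual block completes the training sample, and an inferential block learns from the result.

At the population level, the generator wins this game, and any coupling of the two potential outcome laws serves equally well. In practice, the block completes the very sample on which it was trained, so the imputed entries depend on factual entries of other rows. This suggests a question. *Can a generator that has to learn the outcome laws hide the factual entries from a discriminator that sees the whole table?* Equivalently, can the completed data satisfy the unconfoundedness and censoring assumptions under which they were imputed? The question matters when treatment is redrawn on a completed table, as in the causal bootstrap (Imbens and Menzel, 2021), or when the exposure is sensitive, as a genotype is.

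The closest work we know concerns sample amplification (Axelrod et al., 2020, 2024). There, an enlarged sample must look like an independent sample from the true law to a verifier who knows that law. These authors obtained sharp rates for many models and an exact solution for normal means. Their lower bounds do not apply here, because our table may have any distribution as long as it conceals the design. Steinke and Zakynthinou (2020) measured how much a learner's output reveals about which entries of an $n\times2$ table were used for training, but both columns of their table are real. Näf et al. (2023) used classifiers to rank imputation methods. To our knowledge, the smallest achievable leakage of an imputed table has not been studied.

We determine it in three settings. In regular parametric models, we find the exact asymptotic constant, allowing covariate-dependent treatment and censoring. The constant breaks the tie among couplings. For example, in uncensored location–scale regression with a constant propensity score and $p$ parameters per arm, the minimum is $0.2902p$ nats and is attained with rank preservation. Under Hölder smoothness, we find the polynomial rate at which leakage must grow. Without smoothness, covariates or censoring, we solve the problem exactly for every $n$.

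Section 2 formulates the problem, and Section 3 constructs the generator for parametric models. Section 4 states the main results, Section 5 gives a closed-form implementation, and Section 6 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. Problem Formulation

### 2.1 Preliminary

Let $U\in\mathbb R^d$ collect the conditioning variables, $T\in\{0,1\}$ be the treatment, and $C\le\infty$ be the censoring time. The mediator layer of CGAN-ICMA-SO has $U=\mathbf X$ and $C=\infty$. Its outcome layer has $U=(\mathbf X,M)$.

Write $R=(T,C)$, and let $\rho(\cdot\mid u)$ be its law given $U=u$. We call $\rho$ and the law of $U$ the *design*, which is fixed and known. Put
$$e_t(u)=P(T=t\mid U=u),\qquad G_t(u,y)=P(T=t,\ C\ge y\mid U=u).$$
Given $U=u$, $T=t$ and $C$, the outcome $Y$ has unknown law $P_t(\cdot\mid u)$. We observe $n$ independent copies of $O=(U,T,\widetilde Y,\delta)$, where $\widetilde Y=\min(Y,C)$ and $\delta=\mathbb I(Y\le C)$.

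A row $w=(u,y_0,y_1)$ and a value $(t,c)$ of $R$ determine the record $o(w,t,c)=(u,t,\min(y_t,c),\mathbb I(y_t\le c))$. For a function $g$ of the record, define
$$\bar g(w)=\int g\{o(w,t,c)\}\,\rho(dt,dc\mid u)=\bar g_0(u,y_0)+\bar g_1(u,y_1),$$
where the two terms come from $t=0$ and $t=1$.

A *coupling* $\pi$ is a law of $W=(U,Y_0,Y_1)$ under which $U$ has its given law and $Y_t\mid U\sim P_t$. Let $\mathbf P_\pi$ be the law of $(W,R)$ when $W\sim\pi$ and $R\mid W\sim\rho$. Let $\pi_\otimes$ be the conditionally independent coupling.

### 2.2 General Assumptions

For a model $P_{t,\theta}$ with $\theta\in\mathbb R^k$, we localize at an interior point, taken to be $\theta=0$. Couplings and unlabelled expectations refer to this point.

**(A1)** [Regularity] For $t=0,1$, we have $P_{t,\theta}\ll P_{t,0}$ and $dP_{t,\theta}/dP_{t,0}=1+\theta^\top\dot\ell_t(U,Y_t)+o(|\theta|)$ in $L^2$. The observed score $S=\mathbb E\{\dot\ell_T(U,Y)\mid O\}$ has nonsingular covariance. We reparametrize linearly so that $\mathbb ESS^\top=I_k$.

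**(A2)** [Positivity] $G_t(U,Y_t)>0$ almost surely, for $t=0,1$.

When follow-up is bounded, (A2) is usually arranged by truncating $Y$ at a horizon. For the nonparametric result, we use the following condition instead.

**(B)** $U$ has a density on $[0,1]^d$ between $c_0$ and $1/c_0$, and $G_t(u,1)\ge c_0>0$. The class $\mathcal P_\beta$ consists of all pairs of conditional densities $p_t(y\mid u)$ on $[0,1]^{d+1}$ such that $1/2\le p_t\le2$ and $p_t-1$ lies in a $\beta$-Hölder ball of fixed positive radius.

### 2.3 Problems

A *generator* $K$ is any randomized map from $O^n$ to a table $W^n$ with rows $W_i=(U_i,Y_{i0},Y_{i1})$ that respects the data. That is, $Y_{iT_i}=\widetilde Y_i$ if $\delta_i=1$, and $Y_{iT_i}>\widetilde Y_i$ if $\delta_i=0$. The supervised loss of the counterfactual block encourages this constraint, and we impose it exactly. Thus $O_i=o(W_i,R_i)$.

Let $\mathbf P$ be the law of $(W^n,R^n)$. Let $\mathbf Q$ keep $W^n$ and redraw each $R_i$ independently from $\rho(\cdot\mid U_i)$. The *leakage* is
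$$L_n(K,P)=I_P(R^n;W^n\mid U^n)=\mathrm{KL}(\mathbf P\,\|\,\mathbf Q).\tag{2.1}$$

Without censoring, maximizing the counterfactual block's loss over discriminators gives $I(T;W\mid U)$ plus a constant. Hence (2.1) is the same objective with one row replaced by the table. As in the population game, the best discriminator may depend on $P$. A table drawn from $\mathbf P_\pi^n$ has zero leakage, but drawing it requires knowledge of $P$.

**Problem 1.** Find the minimax value of $L_n$ and a generator that attains it.

We say that $(K_n)$ *imputes* $\pi$ if $n^{-1}\sum_i g(W_i)\to\int g\,d\pi$ in probability under $\theta=0$, for every bounded measurable $g$.

**Problem 2.** Find the least leakage at which a given coupling can be imputed.

## 3. Method

### 3.1 The cost of a coupling

Define
$$V(\pi)=\mathbb E_\pi(S-\bar S)(S-\bar S)^\top=I_k-\mathbb E_\pi\bar S\bar S^\top .$$
This is the part of the variance of the score that is due to the design when the table is held fixed. For $0\le\nu\le1$, put
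$$r(\nu)=\frac{2}{1+\sqrt{1+4\nu}},\qquad \varphi(\nu)=\frac{r(\nu)-1}{2}-\log r(\nu).$$
Then $\nu r^2+r=1$, $\varphi(0)=0$ and $\varphi'=r^2/2$. So $\varphi$ is increasing and strictly concave. Applying these functions to matrices through their eigenvalues, define
$$\Phi(\pi)=\operatorname{tr}\varphi\{V(\pi)\},\qquad \Phi^*=\inf_\pi\Phi(\pi).$$

### 3.2 The generator

Suppose first that $\pi\ge\eta\pi_\otimes$ for some $\eta>0$. Set
$$F=\frac{d\pi_\otimes}{d\pi}(W)\{\dot\ell_0(U,Y_0)+\dot\ell_1(U,Y_1)\},\qquad \Gamma=r\{V(\pi)\}.$$
Let $(a_n,m_n,f_n)=n^{-1/2}\sum_i\{S(O_i),\bar S(W_i),F(W_i)\}$, and define
$$\psi(a,m,f)=q(m,f)\exp\{-\tfrac12|a|^2-\tfrac12(a-m)^\top\Gamma(a-m)\},\tag{3.1}$$
$$q(m,f)\propto\iint\exp\{z^\top m+\vartheta^\top f-\tfrac12\mathbb E_\pi(z^\top\bar S+\vartheta^\top F)^2\}\,d\vartheta\;N(0,\Gamma^2)(dz).$$
The constant makes $\psi$ have mean one under the normal limit of $(a_n,m_n,f_n)$ under $\mathbf P_\pi^n$. The factor $q$ is the marginal likelihood of a slightly enlarged model. The factor involving $a-m$ favors tables on which the actual design is well balanced, in the spirit of rerandomization (Morgan and Rubin, 2012).

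For $D\ge1$, put $\psi_D=\min(\psi,D)$ and $c_n=\mathbb E_\pi\{\psi_D(a_n,m_n,f_n)\mid O^n\}$. The generator draws $W^n$ from the density
$$\kappa_n=\frac{\psi_D(a_n,m_n,f_n)+(1-c_n)_+}{\max(c_n,1)}\tag{3.2}$$
with respect to the law of $W^n$ given $O^n$ under $\mathbf P_\pi^n$. A general $\pi$ is replaced by $(1-\eta)\pi+\eta\pi_\otimes$. We let $\eta\to0$ and $D\to\infty$ slowly with $n$.

## 4. Minimax Leakage

**Theorem 1.** *Assume (A1) and (A2). Then the infimum $\Phi^*$ is attained, and the following hold.*

*(i) Every sequence of generators satisfies*
$$\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|h|\le H}L_n(K_n,h/\sqrt n)\ge\Phi^*.$$
*If the sequence imputes $\pi$, the same holds with $\Phi(\pi)$ in place of $\Phi^*$.*

*(ii) For every coupling $\pi$, there is a sequence of generators (3.2) that imputes $\pi$ and satisfies, for every $H$,*
$$\limsup_{n\to\infty}\sup_{|h|\le H}L_n(K_n,h/\sqrt n)\le\Phi(\pi).$$

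Leakage can therefore vanish in this sense only if some coupling makes the observed score a function of the row $W$ alone. To describe the best coupling, let $\mu_t=\mu_t(U,Y_t)$, where $\mu_t(u,y)=\mathbb E(S\mid U=u,T=t,Y=y)$.

**Corollary 1.** *Assume (A1) and (A2).*

*(a) Every minimizer $\pi^*$ of $\Phi$ solves the optimal transport problem*
$$\min_\pi\ \mathbb E_\pi\big[e_0(U)e_1(U)\,\big|r\{V(\pi^*)\}(\mu_1-\mu_0)\big|^2\big].$$

*(b) Suppose each arm has its own block of parameters. Then $\Phi(\pi)\le\Phi(\pi_\otimes)$ for all $\pi$, strictly unless $V(\pi)=V(\pi_\otimes)$. Moreover, $\Phi^*\ge k\,\varphi(1)\{1-\sup_{t,u}e_t(u)\}$.*

*(c) Suppose there is no censoring and $e_t$ is constant. Let $Y_t=\alpha_t^\top x(U)+\sigma_t\epsilon_t$, where $\epsilon_t$ is independent of $U$ and has the same known law in both arms. Let each arm have $p$ free parameters, either $\alpha_t$ or $(\alpha_t,\sigma_t)$. Then the coupling $\epsilon_0=\epsilon_1$ is optimal, and*
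$$\Phi^*=p\,\varphi(1)=p\Big(\log\frac{1+\sqrt5}{2}-\frac{3-\sqrt5}{4}\Big)\approx0.2902\,p.$$
*By comparison, $\Phi(\pi_\otimes)=p\{\varphi(e_0)+\varphi(e_1)\}$, which is about $0.3559\,p$ when $e_0=e_1=1/2$.*

The counterfactual generator of CGAN-ICMA-SO takes the factual outcome as an input. The population game does not need this input, because $\pi_\otimes$ already solves it. Part (b) shows that the input is useful in a finite sample. Rank preservation also appears in Imbens and Menzel (2021), for the different purpose of conservative variance estimation.

**Theorem 2.** *Under (B), as $n\to\infty$,*
$$\inf_K\sup_{P\in\mathcal P_\beta}L_n(K,P)\asymp n^{(d+1)/(2\beta+d+1)}.$$

Thus leakage per subject can vanish over $\mathcal P_\beta$, but total leakage must diverge. Without smoothness, even the first property fails. Let $n_t$ be the size of arm $t$, and let $\mathrm{Ent}$ denote Shannon entropy.

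**Theorem 3.** *Suppose there are no covariates and no censoring, and $0<e_1<1$. For every $n$, with the supremum over all pairs of laws on $\mathbb R$,*
$$\inf_K\sup_P L_n(K,P)=n\,\mathrm{Ent}(T)-\mathbb E\{\min(n_0,n_1)\}\log2 .$$
*The value is attained by choosing a maximum matching of treated to control subjects uniformly at random, giving each matched subject the partner's outcome, and imputing zero for the rest.*

In a balanced trial, this is asymptotically half a bit per subject.

## 5. Implementation in a Normal Model

Let $Y\mid T\sim N(\theta_T,1)$, with $0<e_1<1$ and no covariates or censoring. Let $\widehat\tau$ be the difference in sample means and $\widehat\sigma^2=1/n_0+1/n_1$. For $v>0$, draw a single $\tau^*\sim N(\widehat\tau,v\widehat\sigma^2)$ and set $Y_{it}=Y_i+(t-T_i)\tau^*$. If an arm is empty, impute zeros.

**Proposition 1.** *This generator satisfies*
$$\limsup_n\sup_{\theta\in\mathbb R^2}L_n\le\tfrac12\{v-1+\log(1+1/v)\}.$$
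*For $v=(\sqrt5-1)/2$, the right side equals $\varphi(1)$, so the generator is asymptotically minimax.*

This generator needs neither localization nor the propensity score. It perturbs the estimated effect with $0.618$ times the variance that a flat-prior posterior draw would use.

## 6. Discussion

We have determined how well a counterfactual block can conceal the design from a discriminator that sees its whole output. The lower bounds apply to all generators, including neural networks of any size trained with any loss.

The results have limitations. The upper bounds in Theorems 1 and 2 use the known design, and the generator (3.2) is local. The lower bounds remain valid when the design is unknown, but we have not proved that they can then be attained. Leakage measures dependence between the table and the design, and it is not an error bound for estimated mediation effects. Finally, we treated the two layers separately. A joint table of mediators and cross-world survival times is a natural next case.

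## References

Axelrod, B., S. Garg, Y. Han, V. Sharan, and G. Valiant (2024). On the statistical complexity of sample amplification. *Annals of Statistics 52*. arXiv:2201.04315.

Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. In *International Conference on Machine Learning*.

Derpich, M. S., J. Østergaard, and G. C. Goodwin (2008). The quadratic Gaussian rate-distortion function for source uncorrelated distortions. arXiv:0801.1703.

Huan, C., X. Song, and H. Yuan (SS-2024-0188). Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. *Statistica Sinica*. doi:10.5705/ss.202024.0188.

Imbens, G. and K. Menzel (2021). A causal bootstrap. *Annals of Statistics 49*.

Morgan, K. L. and D. B. Rubin (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics 40*.

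Näf, J., M.-L. Spohn, L. Michel, and N. Meinshausen (2023). Imputation scores. *Annals of Applied Statistics 17*.

Steinke, T. and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yoon, J., J. Jordon, and M. van der Schaar (2018a). GANITE: Estimation of individualized treatment effects using generative adversarial nets. In *International Conference on Learning Representations*.

Yoon, J., J. Jordon, and M. van der Schaar (2018b). GAIN: Missing data imputation using generative adversarial nets. In *International Conference on Machine Learning*.

## Supplementary Material

We use standard properties of KL divergence: the chain rule, data processing, convexity, weak lower semicontinuity, and superadditivity when the second argument is a product measure.

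Let $\ell_{n,h}$ be the likelihood ratio of $O^n$ at $h/\sqrt n$ relative to $0$. By (A1), the likelihood ratio of one record is $1+\theta^\top S+o(|\theta|)$ in $L^2$. Hence $\ell_{n,h}$ is bounded in $L^2$ for bounded $h$, which implies contiguity. Also, whenever $h_n\to h$,
$$\ell_{n,h_n}=\exp(h^\top a_n-|h|^2/2)+o_P(1)\tag{S.1}$$
by local asymptotic normality (van der Vaart, 1998, Theorem 7.2).

### S1. Proof of Theorem 1(i)

The following lemma is a Lagrangian form of the Gaussian rate–distortion problem of Derpich et al. (2008).

**Lemma 1.** *Let $a\sim N(0,I_k)$ be independent of $s$, let $m=a-s$, and let $0\le V\le I_k$. Then*
$$\mathrm{KL}\{\mathcal L(m,s)\,\|\,\mathcal L(m)\otimes N(0,V)\}\ge\operatorname{tr}\varphi(V).$$

*Proof.* Rotate so that $V$ is diagonal. Superadditivity and convexity reduce the claim to $k=1$ and $V=\nu>0$. If the divergence is finite, then $v=\mathbb Es^2\in(0,\infty)$.

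Put $\lambda=v/(1+v)$, so that $\mathbb E(s+\lambda m)^2=\lambda$. The divergence is at least the expected log ratio of the $N(-\lambda m,\lambda)$ density to the $N(0,\nu)$ density at $s$. This equals
$$\tfrac12\big[v/\nu-1+\log\{\nu(1+v)/v\}\big].$$
The minimum over $v$ occurs when $v(1+v)=\nu$, that is, at $v=\nu r(\nu)$. Its value is $\varphi(\nu)$. ∎

Let $L$ be the left side of (i), and assume $L<\infty$. Fix an integer $j$. Choose a bounded function $b$ of the record with $\mathbb Eb=0$ and $\mathbb E|b-S|^2\le j^{-4}$. Let $h$ be uniform on the ball $B_j$ of radius $j$, and include $h$ in both $\mathbf P$ and $\mathbf Q$.

Restrict $n$ to a subsequence on which $\mathrm{KL}(\mathbf P\|\mathbf Q)\le L+1/j$. By data processing, every event $E$ satisfies
$$\mathbf P(E)\log\{1/\mathbf Q(E)\}\le L+1+\log2.\tag{S.2}$$
With $O_i=o(W_i,R_i)$ under both laws, define
$$a=n^{-1/2}\sum_ib(O_i)-h,\qquad m=n^{-1/2}\sum_i\bar b(W_i)-h,\qquad s=a-m,$$
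$$\widehat V=n^{-1}\sum_i\big(\overline{bb^\top}-\bar b\bar b^\top\big)(W_i).$$
In Steps 1–3, $j$ is fixed and $n\to\infty$.

*Step 1: The table has the correct margins.* For bounded $g$, Chebyshev's inequality gives $n^{-1}\sum_i\{g(O_i)-\bar g(W_i)\}\to0$ in probability under $\mathbf Q$. By (S.2), this also holds under $\mathbf P$. Contiguity then gives
$$n^{-1}\sum_i\bar g(W_i)\to\mathbb Eg(O)\quad\text{in }\mathbf P\text{-probability}.$$

For bounded measurable $f$ and $c>0$, take
$$g(O)=\mathbb I(T=t)\,\delta\,f(U,\widetilde Y)\,\mathbb I\{G_t(U,\widetilde Y)\ge c\}/G_t(U,\widetilde Y).$$
Then $\bar g(w)=f(u,y_t)\mathbb I\{G_t(u,y_t)\ge c\}$. The case $f=1$ and (A2) show that the fraction of omitted rows is negligible as $c\downarrow0$. Therefore
$$n^{-1}\sum_if(U_i,Y_{it})\to\mathbb Ef(U,Y_t).$$

Consider the empirical law of $\{U_i,\bar b_0(U_i,Y_{i0}),\bar b_1(U_i,Y_{i1})\}$. Its margins on $(U,\bar b_t)$ converge weakly in probability to the true ones. Along subsequences where this convergence is almost sure, the empirical law is tight, and every limit point has these margins. Any law with these margins comes from a coupling: draw $Y_t$ from its conditional law given $(U,\bar b_t)$.

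It follows that $\widehat V$ approaches the set $\{\mathbb E_\pi(b-\bar b)(b-\bar b)^\top\}_\pi$ in probability. Since $b\mapsto b-\bar b$ is an $L^2$ contraction, this set is within $O(j^{-2})$ of $\mathcal V=\{V(\pi)\}_\pi$. If the generators impute $\pi$, contiguity shows directly that $\widehat V$ converges to a matrix within $O(j^{-2})$ of $V(\pi)$.

The same tightness argument applies to the laws of $(U,\bar S_0,\bar S_1)$ under couplings, whose fixed margins give uniform square integrability. So $\mathcal V$ is compact and $\Phi^*$ is attained.

*Step 2: The vector $a$ is nearly independent of the data and the table.* The generator does not see $h$. Hence the posterior density of $h$ given $(O^n,W^n)$ is proportional to $\ell_{n,h}$ on $B_j$. By (S.1) and the $L^2$ bound, this posterior is within $o_P(1)$ in total variation of $N(a_n,I_k)$ conditioned on $B_j$.

Also, $a_n$ converges in law to $h+Z$, with $Z$ standard normal and independent of $h$. So the expected total variation distance between $\mathcal L(a_n-h\mid O^n,W^n)$ and $N(0,I_k)$ has limit superior at most $P(h+Z+Z'\notin B_j)$, where $Z'$ is another independent standard normal. This probability tends to zero as $j\to\infty$.

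By Le Cam's third lemma, given $h$, the difference $a-(a_n-h)$ has a normal limit with mean $\mathbb E\{(b-S)S^\top\}h$ and covariance $\operatorname{Var}(b-S)$. Both are $O(1/j)$. Note that $s$ and $\widehat V$ are functions of $(O^n,W^n)$.

*Step 3: The redrawn design.* Under $\mathbf Q$, given $(h,W^n)$, the vector $s$ is a normalized sum of independent, centered, bounded terms and has covariance $\widehat V$. Its conditional law is therefore within $o(1)$ of $N(0,\widehat V)$ in the bounded Lipschitz metric, uniformly over tables.

*Step 4: Passage to the limit.* Choose $n=n_j$ so large that the $o(1)$ and $o_P(1)$ errors above are at most $1/j$, except with probability $1/j$. Let $j\to\infty$.

The variables $a$ and $\widehat V$ are tight under $\mathbf P$. The pair $(m,\widehat V)$ has the same law under $\mathbf P$ and $\mathbf Q$. By Step 3, $s$ is tight under $\mathbf Q$, and by (S.2), it is tight under $\mathbf P$.

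Along a subsequence, $(a,s,\widehat V)$ thus converges under $\mathbf P$ to some $(a,s,V)$. Here $V\in\mathcal V$, and $a\sim N(0,I_k)$ is independent of $(s,V)$. Under $\mathbf Q$, the triple $(m,\widehat V,s)$ converges to $(m,V,V^{1/2}Z)$, with $Z$ standard normal and independent of $(m,V)$.

Data processing, lower semicontinuity, and Lemma 1 applied given $V$ yield
$$L\ge\mathrm{KL}\{\mathcal L(m,V,s)\,\|\,\mathcal L(m,V,V^{1/2}Z)\}\ge\mathbb E\operatorname{tr}\varphi(V)\ge\Phi^*.$$
If the generators impute $\pi$, then $V=V(\pi)$, and the bound is $\Phi(\pi)$. ∎

### S2. Proof of Theorem 1(ii)

Assume first that $\pi\ge\eta\pi_\otimes$. Then $F\in L^2(\pi)$. Under $\mathbf P_{\pi_\otimes}$, the score of the unobserved arm has mean zero given $O$. So for bounded $g$,
$$\mathbb E_\pi\{Fg(O)\}=\mathbb E\{\dot\ell_T(U,Y)g(O)\}=\mathbb E\{Sg(O)\},$$
that is, $\mathbb E_\pi(F\mid O)=S$.

Put $\widetilde S=\mathbb E_\pi(\bar S\mid O)$ and $S^\perp=S-\bar S$. Rotate so that $V=V(\pi)=\operatorname{diag}(\nu_j)$ and $\Gamma=\operatorname{diag}(r_j)$.

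*Step 1: The Gaussian problem.* Let $\mathcal H\subset L^2(\mathbf P_\pi)$ be spanned by the coordinates of $S,\bar S,F$ and $\widetilde S$. Let $\mathbb G$ be the centered Gaussian linear process on $\mathcal H$ with covariance $\langle g,g'\rangle$. Write
$$(a,m,f,\widetilde m)=\mathbb G(S,\bar S,F,\widetilde S),\qquad s=a-m.$$
Then $s\sim N(0,V)$ is independent of $(m,f)$. We change the law of $\mathbb G$ in three stages.

1. Reweight by $\exp(-s^\top\Gamma s/2)$. Since $r_j(1+\nu_jr_j)=1$, the result $\mathbb G_1$ is centered Gaussian with covariance $\langle g,g'\rangle-\sum_jr_j^2\langle g,S_j^\perp\rangle\langle g',S_j^\perp\rangle$. In particular, $s\sim N(0,V\Gamma)$.
2. Set $\mathbb G_2(g)=\mathbb G_1(g)+z^\top\langle\bar S,g\rangle$, with an independent $z\sim N(0,\Gamma^2)$.
3. Set $\mathbb G_3(g)=\mathbb G_2(g)+\{\xi-\mathbb G_2(S)\}^\top\langle F,g\rangle$, with an independent $\xi\sim N(0,I_k)$.

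Stages 2 and 3 leave $s$ unchanged, because $S^\perp$ is orthogonal to functions of $W$. Also $\mathbb G_3(S)=\xi$. Hence, under the new law, $a$ is standard normal and independent of $s$.

Let $g$ be in the span of $(S,\widetilde S)$ and orthogonal to $S$. Then $\langle g,S_j^\perp\rangle=-\langle g,\bar S_j\rangle$, so stages 1 and 2 cancel in the covariance of such functions. Moreover, $\langle F,g\rangle=\langle S,g\rangle=0$, so $\mathbb G_3(g)=\mathbb G_2(g)$, which is independent of $\xi$. Therefore $(a,\widetilde m)$ has the same law under $\mathbb G_3$ as under $\mathbb G$.

To find the density, identify the process with a point $x\in\mathcal H$. If $\mathbb G_2$ has Lebesgue density $p_2$, then $\mathbb G_3$ has density proportional to $e^{-|a|^2/2}\int p_2(x-\vartheta^\top F)\,d\vartheta$. Shifting the standard normal density by $z^\top\bar S+\vartheta^\top F$ multiplies it by the integrand defining $q$. So the density of $\mathbb G_3$ relative to $\mathbb G$ is exactly (3.1). In particular,
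$$\mathbb E(\psi\mid a,\widetilde m)=1.$$

For a density $\Lambda$ relative to $\mathbb G$, write $\bar\Lambda=\mathbb E(\Lambda\mid m,f)$ and $\mathcal J(\Lambda)=\mathbb E\Lambda\log\Lambda-\mathbb E\bar\Lambda\log\bar\Lambda$. Let $\Lambda_h=e^{h^\top a-|h|^2/2}\psi$.

Under $\Lambda_h$, we still have $s\sim N(0,V\Gamma)$. Given $(m,f)$, the law of $s$ is $N(0,V)$ reweighted by $\exp(-|m+s-h|^2/2-s^\top\Gamma s/2)$. Its coordinates are independent normals with variances $(1/\nu_j+r_j+1)^{-1}=\nu_jr_j^2$. Coordinates with $\nu_j=0$ vanish identically and contribute nothing. Consequently, for every $h$,
$$\mathcal J(\Lambda_h)=\tfrac12\sum_j(r_j-1-\log r_j^2)=\Phi(\pi).$$

*Step 2: Truncation.* Let $c_D(a,\widetilde m)=\mathbb E(\psi_D\mid a,\widetilde m)\le1$ and
$$\Lambda_{h,D}=e^{h^\top a-|h|^2/2}(\psi_D+1-c_D).$$
For $|h|\le H$, these densities are dominated by $e^{H|a|}(\psi+1)$. This function is in $L\log L$, because $\psi$ is a ratio of normal densities. By Jensen's inequality, so is its conditional expectation. Dominated convergence along sequences $h_D\to h$ gives
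$$\sup_{|h|\le H}\mathcal J(\Lambda_{h,D})\to\Phi(\pi)\quad\text{as }D\to\infty.$$

*Step 3: Finite samples.* Fix $D$, let $h_n\to h$, and put $\widetilde m_n=n^{-1/2}\sum_i\widetilde S(O_i)$. Under $\mathbf P_\pi^n$, given $O^n$, the vector $(m_n-\widetilde m_n,f_n-a_n)$ is a normalized sum of independent centered terms. The law of large numbers gives convergence of its conditional covariance and the conditional Lindeberg condition. Since $\psi_D$ is bounded and continuous, $c_n-c_D(a_n,\widetilde m_n)\to0$ in probability.

Given $O^n$, the variables $R^n$ are independent of the table and have a law free of $\theta$. This holds both for the generator and under $\mathbf P_\pi^n$. So at $\theta=h_n/\sqrt n$, the law $\mathbf P$ has density $\Lambda_n=\ell_{n,h_n}\kappa_n$ relative to $\mathbf P_\pi^n$. This density is bounded in $L^2$, and $(\Lambda_n,m_n,f_n)$ converges in law to $(\Lambda_{h,D},m,f)$.

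For any positive $\chi$ with $\log\chi$ bounded and continuous, the Donsker–Varadhan formula gives
$$L_n=\mathbb E_\pi\Lambda_n\log\frac{\Lambda_n}{\mathbb E_\pi(\Lambda_n\mid W^n)}\le\mathbb E_\pi\Lambda_n\log\frac{\Lambda_n}{\chi(m_n,f_n)}+\log\mathbb E_\pi\chi(m_n,f_n).$$
Let $n\to\infty$, using uniform integrability, and take the infimum over $\chi$. This gives $\limsup_nL_n\le\mathcal J(\Lambda_{h,D})$. Since $h_n\to h$ was arbitrary,
$$\limsup_n\sup_{|h|\le H}L_n\le\sup_{|h|\le H}\mathcal J(\Lambda_{h,D}).$$

For a general $\pi$, we have $\Phi\{(1-\eta)\pi+\eta\pi_\otimes\}\to\Phi(\pi)$ as $\eta\to0$. A diagonal choice of $\eta_n\to0$ and $D_n\to\infty$ with $D_n=o(n)$ proves the bound for all $H$ simultaneously. Since $\kappa_n\le D_n+1$, Chebyshev's inequality shows that the resulting sequence imputes $\pi$. ∎

### S3. Proofs of Corollary 1 and Proposition 1

We use the fact that $\operatorname{tr}\varphi$ is strictly concave on symmetric matrices with spectrum in $[0,1]$, with gradient $r(V)^2/2$.

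(a) The law of total variance gives
$$V(\pi)=\mathbb E\operatorname{Var}(S\mid U,T,Y)+\mathbb E_\pi\{e_0e_1(\mu_1-\mu_0)(\mu_1-\mu_0)^\top\},$$
and the first term is free of $\pi$. With $V^*=V(\pi^*)$, concavity gives
$$0\le\Phi(\pi)-\Phi(\pi^*)\le\tfrac12\operatorname{tr}[r(V^*)^2\{V(\pi)-V^*\}].$$
This is the claim.

(b) The information matrix is block diagonal, so we may normalize each block separately. The diagonal blocks of $V(\pi)$ are $I-\mathbb E(e_t^2\mu_t\mu_t^\top)$, which are free of $\pi$. The off-diagonal block is $-\mathbb E_\pi(e_0e_1\mu_0\mu_1^\top)$. It vanishes at $\pi_\otimes$, because $\mathbb E(\mu_t\mid U)=0$.

Thus $V(\pi_\otimes)$ is the average of $V(\pi)$ and its conjugate by $\operatorname{diag}(I,-I)$. Strict concavity proves the comparison. For the lower bound, use $\mathbb E(e_t\mu_t\mu_t^\top)\le I$ and $\varphi(\nu)\ge\nu\varphi(1)$ on $[0,1]$.

(c) Up to scale, both arms have the same score function of $(U,\epsilon_t)$. Normalize it to $\zeta(U,\epsilon_t)$ with covariance $I_p$. Then
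$$\bar S=\{\sqrt{e_0}\,\zeta(U,\epsilon_0),\ \sqrt{e_1}\,\zeta(U,\epsilon_1)\}.$$
So $\operatorname{tr}V(\pi)=p$ for every $\pi$, and $\Phi(\pi)\ge p\varphi(1)$. If $\epsilon_0=\epsilon_1$, then $V$ is a projection of rank $p$, which gives equality. Under $\pi_\otimes$, we have $V=\operatorname{diag}(e_1I_p,e_0I_p)$. ∎

*Proof of Proposition 1.* Put $x_i=T_i-e_1$, $\epsilon_i=Y_i-\theta_{T_i}$ and $\Delta=\tau^*-(\theta_1-\theta_0)$. For fixed $\theta$, the table is in one-to-one correspondence with $(\epsilon-x\Delta,\Delta)$, by a map that does not involve $T^n$. Given $T^n$, we have $\mathbb E(\Delta x^\top\epsilon)=1$ and $\mathbb E\Delta^2=(1+v)\widehat\sigma^2$.

Let $\sigma_*^2=1/(ne_0e_1)$. The divergence of the conditional law of $(\epsilon-x\Delta,\Delta)$ from $N(0,I_n)\otimes N\{0,(1+v)\sigma_*^2\}$ is
$$\tfrac12\Big\{(1+v)\widehat\sigma^2|x|^2-3+\frac{\widehat\sigma^2}{\sigma_*^2}+\log\frac{(1+v)\sigma_*^2}{v\widehat\sigma^2}\Big\}.$$
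This converges to the stated bound, uniformly on $E=\{|n_1-ne_1|\le n^{2/3}\}$. The reference law is free of $T^n$, so the maximum of this divergence over $E$ bounds the mutual information given $E$. The remaining contribution is at most $\mathrm{Ent}(\mathbb I_E)+P(E^c)\,n\log2=o(1)$, by Hoeffding's inequality. Minimaxity follows from Theorem 1(i) and Corollary 1(c). ∎

### S4. Proof of Theorem 2

Partition $[0,1]^{d+1}$ into $J=w^{-(d+1)}$ cubes of side $w\asymp n^{-1/(2\beta+d+1)}$.

*Lower bound.* We use the hypercube construction from Assouad's method (Tsybakov, 2009). Let $g_j$ be rescaled copies of a fixed nonzero smooth bump, supported inside cube $j$, with $\int g_j(u,y)\,dy=0$. Give them amplitude $\gamma=cw^\beta$, so that $n\gamma^2w^{d+1}\asymp1$. For small $c$, the densities $p_0=1$ and $p_1=1+\sum_j\sigma_jg_j$ belong to $\mathcal P_\beta$ for all $\sigma\in\{\pm1\}^J$.

Fix a generator with finite leakage at these laws. Let $\Xi$ consist of the table, the set of treated and censored subjects, and their censoring times. Let $\mathbf Q'$ draw $\Xi$ from $\mathbf P$ and then draw $R^n$ from its conditional law under $\mathbf Q$. That conditional law is free of $\sigma$. By the chain rule, $L_n\ge\mathrm{KL}(\mathbf P\|\mathbf Q')$.

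Under $\mathbf Q'$, given $\Xi$, the indicators $\Delta_i=\mathbb I(T_i=1,\delta_i=1)$ of the remaining subjects are independent. Their success probabilities are $G_1/(G_1+e_0)$ evaluated at $(U_i,Y_{i1})$. These lie in $[c_0,1-c_0]$ whenever $Y_{i1}\le1$.

Put $\lambda_j=\log\{(1+g_j)/(1-g_j)\}$. The log likelihood ratio of $(W^n,R^n)$ for $\sigma_j=1$ against $\sigma_j=-1$ is
$$\Lambda_j=\sum_i\Delta_i\lambda_j(U_i,Y_{i1})+\text{a function of }\Xi.$$
It does not involve the other signs, because each bump integrates to zero in $y$. The cubes are disjoint, so the $\Lambda_j$ are independent given $\Xi$ under $\mathbf Q'$. By superadditivity,
$$L_n\ge\sum_j\mathrm{KL}\{\mathcal L_{\mathbf P}(\Xi,\Lambda_j)\,\|\,\mathcal L_{\mathbf Q'}(\Xi,\Lambda_j)\}.$$
It suffices to bound each term below by a constant, after averaging over $\sigma_j$.

Fix $j$ and the other signs, and make $\sigma_j$ uniform. Let $P$ and $Q$ be the two laws of $(\sigma_j,\Xi,\Lambda_j)$, and let $\varepsilon$ be their total variation distance. By Pinsker's inequality, the averaged term is at least $2\varepsilon^2$.

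Under $P$, the probability that $\sigma_j=1$ given $(\Xi,\Lambda_j)$ is $\operatorname{expit}\Lambda_j$. Under $Q$, it is some function $\varpi(\Xi)$. The function
$$\operatorname{sign}(\operatorname{expit}\Lambda_j-\varpi)\,\{\operatorname{expit}\Lambda_j-\mathbb I(\sigma_j=1)\}$$
is bounded by one and has $P$-mean zero. Hence
$$\mathbb E_Q|\operatorname{expit}\Lambda_j-\varpi(\Xi)|\le2\varepsilon.\tag{S.3}$$

The divergences between the two hypotheses are $O(n\gamma^2w^{d+1})=O(1)$. So $P(|\Lambda_j|\le A)\ge0.9$ for a constant $A$. Also, under $P$, the sum $\sum_i\Delta_i\lambda_j(U_i,Y_{i1})^2$ has mean of order one and independent terms of size $O(\gamma^2)$. It therefore exceeds a constant $c_1>0$ with probability tending to one.

Let $v(\Xi)$ be the sum of $\lambda_j(U_i,Y_{i1})^2$ over all remaining subjects. It is at least the preceding sum, whatever values were imputed. For large $n$, it follows that
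$$Q\{|\Lambda_j|\le A,\ v(\Xi)\ge c_1\}\ge0.8-\varepsilon.$$

On $\{v(\Xi)\ge c_1\}$, the Berry–Esseen theorem shows that, under $Q$ given $\Xi$, the variable $\Lambda_j$ falls in any interval of length $x$ with probability $O(x+\gamma)$. The conditions $|\Lambda_j|\le A$ and $|\operatorname{expit}\Lambda_j-\varpi|\le\eta$ define an interval of length $O(\eta)$. For a small constant $\eta\le1$ and large $n$, its probability is at most $0.1$.

Now (S.3) gives $2\varepsilon\ge\eta(0.7-\varepsilon)$, so $\varepsilon\ge\eta/5$. The constants do not depend on $j$, the other signs or the generator. Averaging over $\sigma$ yields $\sup_{\mathcal P_\beta}L_n\gtrsim J$.

*Upper bound.* Project $p_t$ onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on the cubes. Estimate the coefficient of each orthonormal basis function $b$ by the average of
$$\mathbb I(T=t)\,\delta\,b(U,\widetilde Y)/\{p_U(U)G_t(U,\widetilde Y)\},$$
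where $p_U$ is the density of $U$. These estimates are unbiased and have bounded weights. The squared $L^2$ risk is thus $O(J/n+w^{2\beta})=O(J/n)$. Replacing the estimate by a nearly closest member $\widehat p$ of a countable dense subset of $\mathcal P_\beta$ preserves this rate.

Complete the rows independently given $O^n$. For row $i$, use the conditional law given $O_i$ under the independent coupling of the estimate $\widehat p$ computed without subject $i$. Since $\mathbf Q$ minimizes $\mathrm{KL}(\mathbf P\|\cdot)$ among laws in which $R^n$ given $W^n$ follows the design,
$$L_n\le\mathrm{KL}(\mathbf P\,\|\,\mathbf P_{\pi_\otimes}^n).$$
Here $\pi_\otimes$ is formed from the true densities. The right side is the sum of the expected divergences between the estimated and true imputation laws of the rows.

A counterfactual entry contributes at most $2\int(\widehat p-p)^2dy$. Consider a factual entry with censoring time $c$, and let $\widehat s$ and $s$ be the masses of $\widehat p$ and $p$ beyond $c$. It is censored with probability $s$, and its divergence is then at most
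$$\widehat s^{-1}\int_{y>c}\{\widehat p\log(\widehat p/p)-\widehat p+p\}\,dy\le2\widehat s^{-1}\int(\widehat p-p)^2dy.$$
Since $s/\widehat s\le4$, each row contributes $O(J/n)$ in expectation. Thus $L_n=O(J)$. ∎

### S5. Proof of Theorem 3

Here $L_n=n\,\mathrm{Ent}(T)-\mathrm{Ent}(T^n\mid W^n)$.

*Upper bound.* Condition on the table, the unordered pairs, and the treatments of the unmatched subjects. Exchanging the treatments within a pair changes neither the probability of the assignment, nor that of the matching, nor the law of the table. So all $2^{\min(n_0,n_1)}$ orientations of the pairs are equally likely. Therefore $\mathrm{Ent}(T^n\mid W^n)\ge\mathbb E\min(n_0,n_1)\log2$.

*Lower bound.* Let each $P_t$ be uniform on $J$ points, with all $2J$ points drawn independently and uniformly from $[0,1]$. Let $E$ be the event that no point is observed twice, so that $P(E^c)\le n^2/J$. Given the data, the unobserved points are continuously distributed and independent of the generator's output. Almost surely, none of them appears in the table.

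Form a multigraph from $(W^n,P)$ as follows. Its vertices are the pairs $(t,y)$ such that $y$ occurs in column $t$ and lies in the support of $P_t$. On $E$, these are exactly the $n$ observed outcomes, with $n_t$ vertices of type $t$. Each row is an edge joining its two vertices, or a loop if only one of its entries is a vertex.

On $E$, the treatment vector assigns every edge to one of its endpoints, and this assignment is a bijection from edges to vertices. Each component therefore has as many edges as vertices and contains exactly one cycle. The assignment of edges off the cycle is forced, by removing leaves successively. The cycle admits one assignment if it is a loop and two otherwise. In the second case, the component contains vertices of both types.

Thus $(W^n,P)$ determines at most $2^{\min(n_0,n_1)}$ candidates for $T^n$ on $E$. Hence
$$\mathrm{Ent}(T^n\mid W^n,P)\le\mathbb E\min(n_0,n_1)\log2+\mathrm{Ent}(\mathbb I_E)+P(E^c)\,n\log2 .$$
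The supremum of $L_n$ over $P$ is at least its average over this prior. Letting $J\to\infty$ completes the proof. ∎
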